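# The Best Possible Concave Mirsky Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The concave Mirsky inequality bounds $\sum_{j\le k}f(\sigma_j(A-B))$ from below in terms of the singular values of $A$ and $B$, where $f\ge0$ is concave and $f(0)=0$. We replace this bound by the exact minimum over all matrices with the given singular values. The formula is explicit and holds for every such $f$, every $k$ and every matrix size. For $f(t)=t^p$ with $0<p<1$, it is strictly larger than the earlier bound whenever $A$ and $B$ have the same rank and different singular values. We also extend the inequality to arbitrary real functions $f$, and we find, for each $k$, the smallest nondecreasing function vanishing at $0$ that can be applied to the singular values of $A-B$.

**Keywords and Phrases:** singular values, Mirsky's inequality, Schatten $p$-quasi-norm, majorization, low-rank matrix recovery

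**Subject Classifications:** 15A18; 15A42; 15A60

## 1 Introduction

We work with $m\times n$ matrices over a fixed field, $\mathbb R$ or $\mathbb C$. Let $\ell=\min\{m,n\}$, and let $\mathcal D_\ell$ be the set of nonincreasing vectors in $\mathbb R_+^\ell$. The singular values of $X$ form a vector $\sigma(X)\in\mathcal D_\ell$, and we put $\sigma_{\ell+1}(X)=0$. A standard way to recover a low-rank matrix $X_0$ from linear measurements $\mathcal A(X_0)$ is to solve

$$\text{minimize }\ \|X\|_p^p=\sum_{j=1}^{\ell}\sigma_j^p(X)\quad\text{subject to }\ \mathcal A(X)=\mathcal A(X_0), \tag{1}$$

where $0<p\le1$. The competitors of $X_0$ are the matrices $X_0-H$ with $\mathcal A(H)=0$. One therefore needs lower bounds for a difference of two matrices in terms of their singular values.

The bound used for this purpose is the concave Mirsky inequality. If $f:\mathbb R_+\to\mathbb R_+$ is concave with $f(0)=0$, and $I\subset\{1,\dots,\ell\}$ has $k$ elements, then

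$$\sum_{i\in I}|f(\sigma_i(A))-f(\sigma_i(B))|\le\sum_{j=1}^k f(\sigma_j(A-B)). \tag{2}$$

For $I=\{1,\dots,k\}$, this was conjectured for powers by Oymak, Mohan, Fazel and Hassibi [10], and for concave functions by Miao (see [3]). That case is the main inequality of Lai, Liu, Li and Wang [8, Theorems 1.1 and 1.2]. The case $k=\ell$ was proved by Yue and So [13] and by Foucart [5]. The version with arbitrary $I$ is due to Audenaert [2].

For $f(t)=t$, the best choice of $I$ in (2) gives the exact minimum of the right-hand side for prescribed $\sigma(A)$ and $\sigma(B)$, and diagonal matrices attain it. Both assertions fail for $f(t)=t^p$ with $0<p<1$ (see Remark 4.1). Our main goal is to find the exact minimum.

**Definition 1.1** Let $\alpha,\beta\in\mathcal D_\ell$, and put $u_i=\max\{\alpha_i,\beta_i\}$ and $v_i=\min\{\alpha_i,\beta_i\}$. For $c\ge0$, $0\le r\le\ell$ and $1\le j\le\ell$, define

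$$R_r(c)=\sum_{i=1}^{\ell-r}(u_{i+r}-v_i-c)_+,\qquad w_j(c)=R_{j-1}(c)-R_j(c),$$

where $t_+=\max\{t,0\}$. For $1\le k\le \ell$, let

$$\mathcal C_k=\{0\}\cup\{(u_{i+r}-v_i)_+:\ 0\le r\le k,\ 1\le i\le\ell-r\}.$$

We shall see that $w_j(c)$ is the length of the set covered at least $j$ times by the intervals $[v_i+c,u_i)$. Our main result is the following.

**Theorem 1.1** *Let $\alpha,\beta\in\mathcal D_\ell$ and $1\le k\le\ell$. Let $f:\mathbb R_+\to\mathbb R_+$ be concave with $f(0)=0$. Then*

$$\min_{\sigma(A)=\alpha,\ \sigma(B)=\beta}\ \sum_{j=1}^k f(\sigma_j(A-B))=\min_{c\in\mathcal C_k}\ \sum_{j=1}^k f\big(c+w_j(c)\big). \tag{3}$$

*When $k=\ell$, the value $c=0$ is optimal, and one pair $A,B$ is optimal for all $f$. In particular, the least value of $\|A-B\|_p^p$ is $\sum_j w_j(0)^p$ for every $0<p\le1$.*

We denote the common value in (3) by $D_{f,k}(\alpha,\beta)$. No lower bound depending only on $\sigma(A)$ and $\sigma(B)$ can exceed it, and at most $(k+1)\ell+1$ values of $c$ are needed to compute it.

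Theorem 1.1 comes from a statement that does not involve $f$. For $x,y\in\mathcal D_k$, write $x\prec y$ if $\sum_{j\le r}x_j\le\sum_{j\le r}y_j$ for all $r$, with equality for $r=k$. A function $\Phi$ on $\mathcal D_k$ is Schur-concave if $x\prec y$ implies $\Phi(x)\ge\Phi(y)$. The product $x_1\cdots x_k$ is an example.

**Theorem 1.2** *Let $\alpha,\beta\in\mathcal D_\ell$ and $1\le k\le\ell$.*

*(i) If $\sigma(A)=\alpha$, $\sigma(B)=\beta$ and $c=\sigma_{k+1}(A-B)$, then*

$$\sum_{j=r+1}^k\big(c+w_j(c)\big)\le\sum_{j=r+1}^k\sigma_j(A-B),\qquad 0\le r<k.$$

*(ii) For every $c\ge0$ and every $B$ with $\sigma(B)=\beta$, there is an $A$ with $\sigma(A)=\alpha$ and*

$$\sigma_j(A-B)\le c+w_j(c),\qquad 1\le j\le\ell.$$

*For $c=0$, equality holds for all $j$.*

*(iii) If $\Phi:\mathcal D_k\to\mathbb R$ is Schur-concave and nondecreasing for the entrywise order, then*

$$\inf_{\sigma(A)=\alpha,\ \sigma(B)=\beta}\Phi\big(\sigma_1(A-B),\dots,\sigma_k(A-B)\big)=\inf_{c\ge0}\Phi\big(c+w_1(c),\dots,c+w_k(c)\big).$$

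Our second goal is to remove the hypotheses on $f$ in (2). For any $f:\mathbb R_+\to\mathbb R$ and $t\ge0$, define $\omega_k(t)\in[0,\infty]$ by

$$\omega_k(t)=\sup\Big\{\sum_{i=1}^k|f(b_i)-f(a_i)|:\ 0\le a_1\le b_1\le\dots\le a_k\le b_k,\ \sum_{i=1}^k(b_i-a_i)\le t\Big\}. \tag{4}$$

**Theorem 1.3** *Let $f:\mathbb R_+\to\mathbb R$ be arbitrary and $1\le k\le\ell$. For all $m\times n$ matrices $A,B$ and every $I\subset\{1,\dots,\ell\}$ with $k$ elements,*

$$\sum_{i\in I}|f(\sigma_i(A))-f(\sigma_i(B))|\le\sum_{j=1}^k\omega_k(\sigma_j(A-B)). \tag{5}$$

*Conversely, let $g:\mathbb R_+\to[0,\infty]$ be nondecreasing with $g(0)=0$. Suppose that (5) holds with $g$ in place of $\omega_k$, for $I=\{1,\dots,k\}$ and all $m\times n$ matrices with $\operatorname{rank}(A-B)\le1$. Then $g\ge\omega_k$.*

For the functions in (2) we have $\omega_k=f$, so (5) contains (2). The last theorem compares (2) with (3).

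**Theorem 1.4** *Under the assumptions of Theorem 1.1, every $I\subset\{1,\dots,\ell\}$ with $k$ elements satisfies*

$$\sum_{i\in I}|f(\alpha_i)-f(\beta_i)|\le D_{f,k}(\alpha,\beta). \tag{6}$$

*The inequality is strict if $f(t)=t^p$ with $0<p<1$, $\alpha\ne\beta$, and $\alpha$ and $\beta$ have the same number of nonzero entries.*

Several earlier results are close to our argument. For self-adjoint operators $A,B$ with trace class difference and spectral shift function $\xi$, Hundertmark and Simon [7] proved

$$\int F(|\xi(t)|)\,dt\le\sum_j\big(F(j)-F(j-1)\big)\sigma_j(A-B)$$

for convex $F\ge0$ with $F(0)=0$. The case $k=\ell$ of Theorem 1.2(i) is the singular value version of their bound.

The numbers $R_r(c)$ are continuous analogues of the counts of rectangles in a skew Young diagram, studied by Reiner, Shaw and van Willigenburg [11] and by McNamara [9]. Proposition 2.1 below is a matrix counterpart of [9, Corollary 3.10]. Our extremal matrices imitate the most dominant Littlewood–Richardson filling and the trimming of diagrams in [9, §3].

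Differences of singular values with shifted indices go back to Thompson and Freede [12]. They are the basis of Audenaert's proof [2], and Lemma 3.1 is close to his Theorem 3. Recently, Aouichaoui and Lee [1] showed that $0\preceq f(A+B)-Uf(A)U^*\preceq Vf(B)V^*$ for suitable unitaries $U,V$, when $A,B\succeq0$ and $f\ge0$ is concave. That result compares the matrices after $f$ has been applied, and does not evaluate the minimum in (3). To our knowledge, the exact formula (3) for general $k$ and the characterization in Theorem 1.3 are new.

Section 2 proves Theorems 1.1 and 1.2, and Section 3 proves Theorems 1.3 and 1.4. None of the proofs uses (2). Examples and a consequence for (1) are collected in Section 4.

## 2 Proof of Theorems 1.1 and 1.2

Write $\|X\|=\sigma_1(X)$ and $\|X\|_*=\sum_j\sigma_j(X)$. We use two classical facts (see [4]). Weyl's inequalities give

$$\sigma_{i+r}(X+E+F)\le\sigma_i(X)+\|F\|\qquad\text{if }\operatorname{rank}E\le r,\ i+r\le\ell. \tag{7}$$

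Mirsky's inequality for the nuclear norm is

$$\sum_{i=1}^\ell|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|_*. \tag{8}$$

We begin with two other descriptions of the quantities in Definition 1.1. Let $N_c(t)$ be the number of indices $i$ with $v_i+c\le t<u_i$.

**Lemma 2.1** *The number $w_j(c)$ is the Lebesgue measure of $\{t:N_c(t)\ge j\}$. Hence $w(c)\in\mathcal D_\ell$ and $R_r(c)=\sum_{j>r}w_j(c)$. Moreover,*

$$R_r(c)=\sum_{i=1}^{\ell-r}\Big[(\alpha_{i+r}-\beta_i-c)_++(\beta_{i+r}-\alpha_i-c)_+\Big]. \tag{9}$$

**Proof.** The vectors $u$ and $v$ are nonincreasing, so the indices counted by $N_c(t)$ are consecutive. Thus there are exactly $(N_c(t)-r)_+$ values of $i$ for which both $i$ and $i+r$ are counted. Both are counted if and only if $v_i+c\le t<u_{i+r}$. Integrating in $t$ gives

$$R_r(c)=\int_0^\infty(N_c(t)-r)_+\,dt.$$

The assertions about $w(c)$ follow by subtraction.

The number $u_{i+r}-v_i$ is the largest of

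$$\alpha_{i+r}-\alpha_i,\qquad\beta_{i+r}-\beta_i,\qquad\alpha_{i+r}-\beta_i,\qquad\beta_{i+r}-\alpha_i.$$

The first two are nonpositive. The last two have a nonpositive sum, so at most one of them is positive. This gives (9). ■

All our lower bounds come from the next inequality.

**Proposition 2.1** *Let $\alpha=\sigma(A)$, $\beta=\sigma(B)$ and $\gamma=\sigma(A-B)$. For $c\ge0$ and $0\le r\le\ell$,*

$$R_r(c)\le\sum_{j>r}(\gamma_j-c)_+. \tag{10}$$

**Proof.** Take a singular value decomposition $A-B=\sum_j\gamma_jx_jy_j^*$ and split it as $E+F+G$, where

$$E=\sum_{j\le r}\gamma_jx_jy_j^*,\qquad F=\sum_{j>r}\min\{\gamma_j,c\}\,x_jy_j^*,\qquad G=\sum_{j>r}(\gamma_j-c)_+\,x_jy_j^*.$$

Let $\mu=\sigma(B+E+F)=\sigma(A-G)$. Applying (7) in both directions gives

$$\mu_{i+r}\le\beta_i+c,\qquad \beta_{i+r}\le\mu_i+c.$$

By (9) and then (8),

$$R_r(c)\le\sum_{i=1}^{\ell-r}\big[(\alpha_{i+r}-\mu_{i+r})_++(\mu_i-\alpha_i)_+\big]\le\sum_{i=1}^\ell|\alpha_i-\mu_i|\le\|G\|_*.$$

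This is (10). ■

We turn to the extremal matrices. The next lemma is the classical converse of eigenvalue interlacing, with signs chosen so that some singular values may rise while others fall.

**Lemma 2.2** *Let $\alpha,\beta\in\mathcal D_\ell$, and suppose that the intervals $[v_i,u_i)$ are pairwise disjoint. For every $B$ with $\sigma(B)=\beta$, there is a matrix $E$ with*

$$\operatorname{rank}E\le1,\qquad\|E\|=\sum_i|\alpha_i-\beta_i|,\qquad\sigma(B+E)=\alpha.$$

**Proof.** Let $S=\{i:\alpha_i\ne\beta_i\}$. If $S$ is empty, take $E=0$. Otherwise, for $i\in S$, put

$$\varepsilon_i=\operatorname{sign}(\alpha_i-\beta_i),\qquad x_i=\varepsilon_i\alpha_i,\qquad y_i=\varepsilon_i\beta_i.$$

The open intervals $(y_i,x_i)$ are nonempty and pairwise disjoint. For equal signs, disjointness follows from the hypothesis. For opposite signs, the intervals lie on opposite sides of $0$.

Thus, for distinct $i,j\in S$, either $x_j\le y_i$ or $x_i\le y_j$. In particular, the $y_i$ are distinct and $(x_j-y_i)/(y_j-y_i)\ge0$. We can therefore define a real vector $z=(z_i)_{i\in S}$ by

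$$z_i^2=(x_i-y_i)\prod_{j\in S\setminus\{i\}}\frac{x_j-y_i}{y_j-y_i}.$$

Let $Y=\operatorname{diag}(y_i)_{i\in S}$. For $\lambda$ different from all $y_i$,

$$\frac{\det(\lambda-Y-zz^\top)}{\det(\lambda-Y)}=1-\sum_{i\in S}\frac{z_i^2}{\lambda-y_i}=\prod_{i\in S}\frac{\lambda-x_i}{\lambda-y_i}.$$

The second equality follows by comparing residues and the values at infinity. So $Y+zz^\top$ has eigenvalues $x_i$. Taking traces gives

$$\|zz^\top\|=\sum_{i\in S}(x_i-y_i)=\sum_i|\alpha_i-\beta_i|.$$

Append the diagonal entries $\beta_i=\alpha_i$, $i\notin S$, to both $Y$ and $Y+zz^\top$, and pad with zeros to size $m\times n$. This proves the lemma for one matrix with singular values $\beta$. Every other such matrix is obtained from it by multiplication on the left and right by unitary matrices (orthogonal matrices in the real case). We apply the same multiplication to $E$. ■

**Proposition 2.2** *Let $\alpha,\beta\in\mathcal D_\ell$. For every $B$ with $\sigma(B)=\beta$, there is an $A$ with $\sigma(A)=\alpha$ and $\sigma(A-B)=w(0)$.*

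**Proof.** For $x\in\mathcal D_\ell$ and $t\ge0$, put $\nu_x(t)=\#\{i:x_i>t\}$. These counting functions are exactly the nonincreasing right-continuous functions from $\mathbb R_+$ to $\{0,\dots,\ell\}$ that vanish for large $t$. For $x,y\in\mathcal D_\ell$,

$$\#\{i:\min\{x_i,y_i\}\le t<\max\{x_i,y_i\}\}=|\nu_x(t)-\nu_y(t)|. \tag{11}$$

In particular, $N_0=|\nu_\alpha-\nu_\beta|$.

For $0\le j\le\ell$, define

$$\nu^{(j)}=\max\{\nu_\beta-j,\ \min\{\nu_\alpha,\nu_\beta+j\}\}.$$

This function is integer valued, nonincreasing and right-continuous, and it lies between $\nu_\alpha$ and $\nu_\beta$. Hence it is the counting function of some $\mu^{(j)}\in\mathcal D_\ell$. We have $\mu^{(0)}=\beta$ and $\mu^{(\ell)}=\alpha$.

For fixed $t$, the value $\nu^{(j)}(t)$ moves from $\nu_\beta(t)$ to $\nu_\alpha(t)$ in unit steps and then stays there. Thus $|\nu^{(j)}-\nu^{(j-1)}|$ is the indicator function of $\{N_0\ge j\}$. By (11) and Lemma 2.1, the pair $\mu^{(j)},\mu^{(j-1)}$ satisfies the hypothesis of Lemma 2.2, and

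$$\sum_i|\mu_i^{(j)}-\mu_i^{(j-1)}|=w_j(0).$$

Applying Lemma 2.2 successively, we obtain matrices $E_1,\dots,E_\ell$ of rank at most one with

$$\|E_j\|=w_j(0),\qquad \sigma(B+E_1+\dots+E_j)=\mu^{(j)}.$$

Set $A=B+E_1+\dots+E_\ell$. Since $E_1+\dots+E_r$ has rank at most $r$, inequality (8) gives

$$\sum_{j>r}\sigma_j(A-B)\le\Big\|\sum_{j>r}E_j\Big\|_*\le\sum_{j>r}w_j(0)=R_r(0).$$

Proposition 2.1 with $c=0$ gives the reverse inequality. So all tail sums of $\sigma(A-B)$ and $w(0)$ agree, and the two vectors are equal. ■

We also need a standard fact about majorization, whose proof we include.

**Lemma 2.3** *Let $x,y\in\mathcal D_k$ satisfy $\sum_{j>r}x_j\le\sum_{j>r}y_j$ for $0\le r<k$. Then there is $y'\in\mathcal D_k$ with $y'\prec x$ and $y'_j\le y_j$ for all $j$.*

**Proof.** Choose $\tau\ge0$ so that the numbers $y'_j=\min\{y_j,\tau\}$ have the same sum as the $x_j$. Let $q=\#\{j:y_j>\tau\}$. For $r\ge q$ we have $\sum_{j>r}y'_j=\sum_{j>r}y_j\ge\sum_{j>r}x_j$, and hence $\sum_{j\le r}y'_j\le\sum_{j\le r}x_j$. For $1\le r<q$, the case $r=q$ gives

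$$\sum_{j\le r}x_j\ge\frac rq\sum_{j\le q}x_j\ge r\tau=\sum_{j\le r}y'_j.\qquad■$$

**Proof of Theorem 1.2.** (i) Let $\gamma=\sigma(A-B)$ and $c=\gamma_{k+1}$. Lemma 2.1 and Proposition 2.1 give

$$\sum_{j=r+1}^kw_j(c)\le R_r(c)\le\sum_{j=r+1}^k(\gamma_j-c),\qquad 0\le r<k. \tag{12}$$

This is (i).

(ii) Move each $\beta_i$ towards $\alpha_i$ by at most $c$, that is, put

$$\beta'_i=\max\{\beta_i-c,\ \min\{\alpha_i,\beta_i+c\}\}.$$

The vector $\beta'$ is nonincreasing, and $\beta_i'$ lies between $\alpha_i$ and $\beta_i$. Hence $\beta'\in\mathcal D_\ell$. We claim that, for $r\ge 0$ and $i+r\le\ell$,

$$(\alpha_{i+r}-\beta'_i)_+=(\alpha_{i+r}-\beta_i-c)_+,\qquad(\beta'_{i+r}-\alpha_i)_+=(\beta_{i+r}-\alpha_i-c)_+. \tag{13}$$

If $\alpha_i>\beta_i+c$, then $\beta'_i=\beta_i+c$ and the first identity holds. Otherwise both $\beta'_i$ and $\beta_i+c$ are at least $\alpha_i\ge\alpha_{i+r}$, and both sides vanish. Similarly, if $\alpha_{i+r}<\beta_{i+r}-c$, then $\beta'_{i+r}=\beta_{i+r}-c$ and the second identity holds. Otherwise both $\beta'_{i+r}$ and $\beta_{i+r}-c$ are at most $\alpha_{i+r}\le\alpha_i$, and both sides vanish.

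By (9) and (13), the vector $w(0)$ of the pair $\alpha,\beta'$ equals the vector $w(c)$ of the pair $\alpha,\beta$. Form $B'$ by replacing $\beta$ with $\beta'$ in a singular value decomposition of $B$, so that $\|B'-B\|\le c$. Proposition 2.2 gives an $A$ with $\sigma(A)=\alpha$ and $\sigma(A-B')=w(c)$. Now (7) yields $\sigma_j(A-B)\le w_j(c)+c$. For $c=0$ we have $B'=B$, and equality holds.

(iii) By (ii) and the monotonicity of $\Phi$, the left-hand infimum is at most the right-hand one. Conversely, take any admissible $A,B$, and put $\gamma=\sigma(A-B)$, $c=\gamma_{k+1}$ and $x=(c+w_j(c))_{j\le k}$. By (i) and Lemma 2.3, there is $y'\prec x$ with $y'_j\le\gamma_j$. Hence

$$\Phi(x)\le\Phi(y')\le\Phi(\gamma_1,\dots,\gamma_k). \tag{14}$$

This proves the other inequality. ■

**Proof of Theorem 1.1.** A nonnegative concave function on $\mathbb R_+$ is nondecreasing. Thus $\Phi(x)=\sum_{j\le k}f(x_j)$ is nondecreasing, and it is Schur-concave by the Hardy–Littlewood–Pólya inequality. By Theorem 1.2(iii), the infimum over $A,B$ in (3) equals the infimum over $c\ge0$ of

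$$\varphi(c)=\sum_{j=1}^kf(c+w_j(c)).$$

On each closed interval between consecutive points of $\mathcal C_k$, the functions $R_0,\dots,R_k$ are affine. So $\varphi$ is concave there and takes its minimum at an endpoint. For $c\ge\max\mathcal C_k$, these functions vanish and $\varphi(c)=kf(c)$ is nondecreasing. Therefore $\varphi$ attains its infimum at a point of $\mathcal C_k$. For that point, the pair given by Theorem 1.2(ii) attains the minimum in (3).

If $k=\ell$, then (14) always holds with $c=\gamma_{\ell+1}=0$. The pair in Proposition 2.2 gives equality for every $f$. ■

## 3 Proof of Theorems 1.3 and 1.4

Fix $A,B$, and write $\alpha=\sigma(A)$, $\beta=\sigma(B)$ and $\gamma=\sigma(A-B)$. Let $I=\{i_1<\dots<i_k\}$, and let $\alpha_I,\beta_I\in\mathcal D_k$ be the corresponding subvectors. Denote by $w^I\in\mathcal D_k$ the vector $w(0)$ of the pair $\alpha_I,\beta_I$.

**Lemma 3.1** *There is $\gamma'\in\mathcal D_k$ with $\gamma'\prec w^I$ and $\gamma'_j\le\gamma_j$ for $1\le j\le k$.*

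**Proof.** Let $c=\gamma_{k+1}$ and $0\le r<k$. Since $i_{h+r}\ge i_h+r$ and $u$ is nonincreasing,

$$\begin{aligned}\sum_{j>r}w^I_j=\sum_{h=1}^{k-r}(u_{i_{h+r}}-v_{i_h})_+&\le\sum_{h=1}^{k-r}\big[c+(u_{i_h+r}-v_{i_h}-c)_+\big]\\&\le(k-r)c+R_r(c)\le\sum_{j=r+1}^k\gamma_j.\end{aligned}$$

The last step is (12). Now apply Lemma 2.3. ■

**Lemma 3.2** *If $X,Y$ are $k\times k$ matrices with $\operatorname{rank}(X-Y)\le1$, then every $f:\mathbb R_+\to\mathbb R$ satisfies*

$$\sum_{i=1}^k|f(\sigma_i(X))-f(\sigma_i(Y))|\le\omega_k(\|X-Y\|).$$

**Proof.** Form $u,v$ from $\sigma(X),\sigma(Y)$ and use Proposition 2.1 with $c=0$. The case $r=1$ gives $u_{i+1}\le v_i$ for $i<k$. The case $r=0$ gives $\sum_i(u_i-v_i)\le\|X-Y\|$. Thus the points $v_k\le u_k\le\dots\le v_1\le u_1$ are admissible in (4). ■

**Proof of Theorem 1.3.** By Proposition 2.2, there are $k\times k$ matrices $X,Y$ with

$$\sigma(X)=\alpha_I,\qquad\sigma(Y)=\beta_I,\qquad X-Y=UWV^*,$$

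where $U,V$ are unitary and $W=\operatorname{diag}(w^I)$. Take $\gamma'$ from Lemma 3.1. Since $\gamma'\prec w^I$, Horn's theorem [6] gives a real orthogonal matrix $Q$ such that $Q^\top WQ$ has diagonal $\gamma'$.

Let $z_1,\dots,z_k$ be the columns of $W^{1/2}Q$. Then

$$W=\sum_{j=1}^kz_jz_j^\top,\qquad \|z_jz_j^\top\|=z_j^\top z_j=\gamma'_j\le\gamma_j.$$

The matrices $Y_j=Y+U\big(\sum_{h\le j}z_hz_h^\top\big)V^*$ lead from $Y_0=Y$ to $Y_k=X$ by steps of rank at most one. The function $\omega_k$ is nondecreasing, so the triangle inequality and Lemma 3.2 give

$$\sum_{i\in I}|f(\alpha_i)-f(\beta_i)|\le\sum_{j=1}^k\sum_{i=1}^k|f(\sigma_i(Y_j))-f(\sigma_i(Y_{j-1}))|\le\sum_{j=1}^k\omega_k(\gamma_j).$$

This proves (5).

For the converse, fix $t$ and points $a_i,b_i$ admissible in (4). Apply Lemma 2.2 to the vectors $(b_k,\dots,b_1,0,\dots,0)$ and $(a_k,\dots,a_1,0,\dots,0)$ in $\mathcal D_\ell$. We obtain two matrices with these singular values whose difference has rank at most one and norm $\sum_i(b_i-a_i)\le t$. The assumptions on $g$ give

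$$\sum_{i=1}^k|f(b_i)-f(a_i)|\le g(t).$$

Taking the supremum yields $\omega_k(t)\le g(t)$. ■

**Proof of Theorem 1.4.** We first show that $\omega_k=f$. Take points admissible in (4), and put $s_0=0$ and $s_i=\sum_{h\le i}(b_h-a_h)$. Then $s_{i-1}\le a_i$, so concavity and monotonicity give

$$0\le f(b_i)-f(a_i)\le f(s_i)-f(s_{i-1}).$$

Summing yields $\omega_k(t)\le f(t)$. The interval $[0,t]$, together with $k-1$ degenerate intervals, gives equality. Hence (6) follows by applying (5) to a pair that attains the minimum in (3).

Now let $f(t)=t^p$ with $0<p<1$, and let $\alpha\ne\beta$ have the same number of nonzero entries. Let $A,B$ attain the minimum in (3). Since $A\ne B$, we have $D_{f,k}(\alpha,\beta)>0$. Thus (6) is strict if $\alpha_I=\beta_I$.

Suppose that $\alpha_I\ne\beta_I$. Let $S_j$ be the set covered at least $j$ times by the intervals $[v_i,u_i)$, $i\in I$. Its measure is $w_j^I$ by Lemma 2.1. Since $pt^{p-1}$ is strictly decreasing,

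$$\sum_{i\in I}|\alpha_i^p-\beta_i^p|=\sum_{j=1}^k\int_{S_j}pt^{p-1}\,dt\le\sum_{j=1}^k\int_0^{w^I_j}pt^{p-1}\,dt=\sum_{j=1}^k(w_j^I)^p.$$

The vectors $\alpha$ and $\beta$ vanish at the same indices, so every nonempty interval has $v_i>0$. Thus $S_1$ has positive measure and is bounded away from $0$, and the inequality for $j=1$ is strict. Finally, Lemma 3.1 gives

$$\sum_{j=1}^k(w_j^I)^p\le\sum_{j=1}^k(\gamma'_j)^p\le\sum_{j=1}^k\gamma_j^p=D_{f,k}(\alpha,\beta).\qquad■$$

## 4 Remarks

**Remark 4.1** The minimization over $c$ in (3) is needed, and aligning the singular vectors need not be optimal. Take $k=2$, $f(t)=\sqrt t$, and

$$\alpha=(11,6,1,1),\qquad\beta=(6,1,0,0).$$

Then $\mathcal C_2=\{0,1,5\}$, and the three candidates are as follows.

| $c$ | $(c+w_1(c),\ c+w_2(c))$ | value |
|---|---|---|
| $0$ | $(11,1)$ | $\sqrt{11}+1\approx4.32$ |
| $1$ | $(9,1)$ | $4$ |
| $5$ | $(5,5)$ | $2\sqrt5\approx4.47$ |

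The exact minimum is $4$. The matrices $\operatorname{diag}(\alpha)$ and $\operatorname{diag}(\beta)$ give $2\sqrt5$. The best choice of $I$ in (2) gives only the lower bound $\sqrt6\approx2.45$.

**Remark 4.2** For every fixed $k$, $\ell$ and $0<p<1$, the ratio of the two sides of (6) is unbounded. Let $f(t)=t^p$, and let $\alpha_i=M+1$ and $\beta_i=M$ for all $i$. Then $w_j(c)=(1-c)_+$, so $D_{f,k}(\alpha,\beta)=k$. The left-hand side of (6) equals $k((M+1)^p-M^p)$, which tends to $0$ as $M\to\infty$.

**Remark 4.3** For nonconcave $f$, the right-hand side of (2) has to change. Let $k\ge2$, and suppose that a nondecreasing $f$ with $f(0)=0$ satisfies (2) for $I=\{1,\dots,k\}$ and all $A,B$. Theorem 1.3 gives $\omega_k\le f$. Using the intervals $[0,x]$ and $[x+h,x+2h]$ in (4), we obtain

$$f(x)+f(x+2h)\le2f(x+h),\qquad x,h\ge0.$$

Together with monotonicity, this forces $f$ to be concave.

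As a nonconcave example for (5), take $f(t)=\min\{t,1\}^q$ with $q>1$. Its derivative increases on $[0,1)$ and vanishes on $(1,\infty)$. Hence $\omega_k(t)=1-(1-t)_+^q$.

**Remark 4.4** Theorem 1.1 gives an exact null space test for (1) when the singular values are prescribed. Fix $\alpha\in\mathcal D_\ell$ and $0<p\le1$. Every $X_0$ with $\sigma(X_0)=\alpha$ is the unique solution of (1) if and only if

$$\sum_{j=1}^\ell w_j(0)^p>\sum_{j=1}^\ell\alpha_j^p$$

for every nonzero $H$ with $\mathcal A(H)=0$, where $w(0)$ is formed from $\alpha$ and $\sigma(H)$. Indeed, for fixed $H$, Theorem 1.1 and Proposition 2.2 show that the left-hand side is the attained minimum of $\|X_0-H\|_p^p$ over these $X_0$.

**Remark 4.5** A numerical example in [8, Remark 4.2] is presented as a counterexample to Audenaert's form of (2). Theorem 1.3 with $\omega_k=f$ gives an independent proof of that form for every $I$, so no such counterexample exists.

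## References

[1] M. A. Aouichaoui and E.-Y. Lee, Solutions to some open problems in matrix analysis, arXiv:2609.20094, 2026.

[2] K. M. R. Audenaert, A generalisation of Mirsky's singular value inequalities, arXiv:1410.4941, 2014.

[3] K. M. R. Audenaert and F. Kittaneh, Problems and conjectures in matrix and operator inequalities, Banach Center Publ. 112 (2017), 15–31.

[4] R. Bhatia, Matrix Analysis, Springer, 1997.

[5] S. Foucart, Concave Mirsky inequality and low-rank recovery, SIAM J. Matrix Anal. Appl. 39 (2018), 99–103.

[6] A. Horn, Doubly stochastic matrices and the diagonal of a rotation matrix, Amer. J. Math. 76 (1954), 620–630.

[7] D. Hundertmark and B. Simon, An optimal $L^p$-bound on the Krein spectral shift function, J. Anal. Math. 87 (2002), 199–208.

[8] M.-J. Lai, Y. Liu, S. Li and H. Wang, On the Schatten $p$-quasi-norm minimization for low-rank matrix recovery, version of November 4, 2020.

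[9] P. R. W. McNamara, Necessary conditions for Schur-positivity, J. Algebraic Combin. 28 (2008), 495–507; arXiv:0706.1800.

[10] S. Oymak, K. Mohan, M. Fazel and B. Hassibi, A simplified approach to recovery conditions for low rank matrices, Proc. IEEE Int. Symp. Information Theory, 2011.

[11] V. Reiner, K. M. Shaw and S. van Willigenburg, Coincidences among skew Schur functions, Adv. Math. 216 (2007), 118–152.

[12] R. C. Thompson and L. J. Freede, On the eigenvalues of sums of Hermitian matrices, Linear Algebra Appl. 4 (1971), 369–376.

[13] M.-C. Yue and A. M.-C. So, A perturbation inequality for concave functions of singular values and its applications in low-rank matrix recovery, Appl. Comput. Harmon. Anal. 40 (2016), 396–416.
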